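\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\newtheorem{Prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Car}{\mathcal{C}^d_{\mathrm{ar}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tpsi}{\tilde\psi}

\begin{document}
\title[Exact rates for Markov kernels of Archimedean copulas]{On the exact rate of convergence of the conditional distributions of multivariate Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kasper showed that, for $d$-dimensional Archimedean copulas with an Archimedean limit, uniform convergence is equivalent to convergence in the Markov kernel metrics $D_1$, $D_2$ and $D_\infty$. We determine the exact modulus of continuity behind this equivalence, with no assumption on the generators. As $\eps\to0$, the largest $D_1$- or $D_\infty$-distance between two Archimedean copulas at uniform distance at most $\eps$ is of order $(\eps\log(1/\eps))^{1-1/d}$. For $D_2$ the order is $(\eps\log(1/\eps))^{1/2}$ if $d=2$ and $(\eps\log\log(1/\eps))^{1/2}$ if $d\ge3$. More generally, we find the exact order for every $L^p$-distance, $1\le p<\infty$, and every number of conditioning coordinates, where the kernels are compared with respect to the common part of the two marginal distributions. As a consequence, the equivalence for $D_1$, $D_2$ and $D_\infty$ also holds for non-Archimedean limits. For an Archimedean limit we obtain, in addition, a rate of convergence of the conditional distribution functions at almost every point.
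\end{abstract}
\maketitle

\section{Introduction}

An Archimedean copula is determined by one function of one variable, and this makes the class rigid. For general copulas, uniform convergence does not imply convergence of the conditional distributions (Markov kernels), so the kernel based metrics $D_1,D_2,D_\infty$ of \cite{T,FT} are strictly stronger than the uniform metric $d_\infty$. For bivariate Archimedean copulas, however, Kasper, Fuchs and Trutschnig \cite{KFT} showed that uniform convergence implies weak convergence of almost all Markov kernels. This was extended in \cite{KDT} to dimension $d$ and $d-1$ conditioning coordinates. Kasper \cite[Theorem 4.3, Corollary 4.4]{K} then treated any number $\ell$ of conditioning coordinates and proved that $d_\infty$, $D_1$, $D_2$ and $D_\infty$ induce the same topology on the class $\Car$ of $d$-dimensional Archimedean copulas. More recently, such results have been used to prove continuity of dependence measures \cite{AF} and have been extended to bivariate Archimax copulas \cite{DT}.

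These convergence theorems are qualitative, and they require the limit to lie in the class under consideration. Since $\Car$ is not closed, they do not even say whether two Archimedean copulas that are close in $d_\infty$ must be close in $D_1$. We are not aware of an earlier estimate of this kind for the whole class.

In this paper we prove such an estimate and show that it is optimal, logarithmic factors included. For every $d\ge2$, $1\le\ell\le d-1$ and $1\le p<\infty$, Theorem \ref{th:main} gives, up to constant factors, the largest $L^p$-distance between the $\ell$-Markov kernels of two copulas in $\Car$ at uniform distance at most $\eps$. For $\ell\ge2$ the distance is taken with respect to the common part of the two $\ell$-marginals. The order is $(\eps\log(1/\eps))^{1-\ell/d}$ as long as $p\le d/(d-1)$. Beyond this value the exponent changes, and a logarithm, an iterated logarithm or no logarithm appears, depending on $\ell$. For $\ell=1$ the bounds pass to the closure of $\Car$, which removes the assumption of an Archimedean limit from Kasper's equivalence of the four metrics.

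The exponent $1-\ell/d$ is familiar from interpolation inequalities of Landau--Kolmogorov type. These cannot be applied directly, because $d_\infty$ does not control the distance of the normalized generators uniformly over $\Car$ and because the kernels are quotients whose denominators may vanish. We therefore compare the generators locally, with a scaling factor that depends on the point. The first step is a version of Skof's stability theorem for the Cauchy equation on an interval \cite{S}. Point-dependent scaling factors also appear, for a different purpose, in Dietrich's work on Kendall distribution functions \cite{D}.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:kernels} compares two Markov kernels pointwise. Section \ref{sec:rates} states the main theorem and proves its upper bounds, while Section \ref{sec:sharp} constructs copulas attaining them. Section \ref{sec:cons} treats non-Archimedean limits and pointwise rates. Two integral estimates for $d$-monotone functions are proved in the appendix.

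\section{Notation and preliminaries}\label{sec:prelim}

We write $\II=[0,1]$, denote Lebesgue measure by $\lambda$, fix $d\ge2$ and $\ell\in\{1,\ldots,d-1\}$, and set
\[
q=\frac{d}{d-1},\qquad \beta=\frac{d-\ell}{d-1}.
\]
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants depending only on $d$ and, where it occurs, on $p$. Throughout, $\eps>0$ is smaller than a constant depending only on $d$, and $L=\log(1/\eps)$.

A copula $A$ is Archimedean if $A(\mathbf u)=\psi(\varphi(u_1)+\dots+\varphi(u_d))$, where $\varphi$ is the pseudo-inverse of the generator $\psi$. By \cite{MN}, the generators of the elements of $\Car$ are the $d$-monotone functions with $\psi(0)=1$ and $\psi(\infty)=0$. Equivalently, they are the functions
\[
\psi(t)=\int (r-t)_+^{d-1}\,\rho(\mathrm dr),\qquad t\ge0,
\]
for which $r^{d-1}\rho(\mathrm dr)$ is a probability measure on $(0,\infty)$. We do not normalize generators; $\psi(c\,\cdot)$ generates the same copula for each $c>0$. For $0\le j\le d-1$ put
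\begin{equation}\label{eq:gj}
g_j(t)=(-1)^j\psi^{(j)}(t)=\frac{(d-1)!}{(d-1-j)!}\int_{[t,\infty)}(r-t)^{d-1-j}\rho(\mathrm dr),\qquad g=g_\ell,
\end{equation}
where the derivative of order $d-1$ is a left derivative. These functions are non-increasing. For $u<v$ and $0\le i\le j\le d-1$, eq.~\eqref{eq:gj} gives
\begin{equation}\label{eq:basic}
(v-u)^{j-i}g_j(v)\lesssim g_i(u),\qquad (v-u)^{d-1-i}\rho([v,\infty))\lesssim g_i(u).
\end{equation}
In particular $v^jg_j(v)\lesssim1$, and convexity of $\psi$ gives $vg_1(v)\le1$.

Let $K_A$ be the Markov kernel of $A$ given the first $\ell$ coordinates, let $\mu_A^\ell$ be the distribution of these coordinates, and write $k_A(\bx,\by)=K_A(\bx,[\mathbf 0,\by])$. With $\bx\in(0,1)^\ell$ and $\by\in(0,1]^{d-\ell}$ we always associate
\[
t_i=\varphi(x_i),\qquad t=\sum_{i=1}^\ell t_i,\qquad z=\sum_{j=1}^{d-\ell}\varphi(y_j),\qquad s=t+z.
\]
We use the version of the kernel from \cite[Theorem 3.1]{K}, for which
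\[
k_A(\bx,\by)=g(s)/g(t)\qquad\text{whenever }t<\varphi(0).
\]
The measure $\mu_A^\ell$ has density $g(t)/\prod_i g_1(t_i)$ on $\{t<\varphi(0)\}$ and is concentrated there. Thus, under $\mu_A^\ell$, the vector $(t_1,\ldots,t_\ell)$ has density $g(t_1+\dots+t_\ell)$, and $t$ has density $t^{\ell-1}g(t)/(\ell-1)!$. The objects belonging to a second copula $B\in\Car$ are denoted by $\tpsi,\tilde\varphi,\tilde\rho,\tilde g_j,\tilde g$ and $t_i',t',z',s'$.

As pointed out in \cite{K,KDT}, two kernels can only be compared where both are determined. We therefore integrate with respect to the common part $\nu=\mu_A^\ell\wedge\mu_B^\ell$, whose density is the minimum of the two marginal densities. For $1\le p<\infty$ define
\begin{align*}
D_{\ell,p}(A,B)^p&=\int_{\II^{d-\ell}}\int_{\II^\ell}|k_A(\bx,\by)-k_B(\bx,\by)|^p\dd\nu(\bx)\dd\by,\\
\overline D_{\ell,p}(A,B)^p&=\sup_{\by\in\II^{d-\ell}}\int_{\II^\ell}|k_A(\bx,\by)-k_B(\bx,\by)|^p\dd\nu(\bx).
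\end{align*}
Neither quantity depends on the versions of the kernels, and $D_{\ell,1}\le D_{\ell,p}\le\overline D_{\ell,p}$. For $\ell=1$ we have $\nu=\lambda$, the definitions apply to all copulas, and
\[
D_1=D_{1,1},\qquad D_2=D_{1,2},\qquad D_\infty=\overline D_{1,1}
\]
are the metrics considered in \cite{K}.

\section{Comparing the Markov kernels of two Archimedean copulas}\label{sec:kernels}

In this section $A,B\in\Car$ satisfy $d_\infty(A,B)\le\eps$. Evaluating both copulas at $(\bx,\mathbf 1)$ and at $(\bx,\by)$ gives
\begin{equation}\label{eq:levels}
|\tpsi(t')-\psi(t)|\le\eps,\qquad|\tpsi(s')-\psi(s)|\le\eps.
\end{equation}
We first show that $\varphi\circ\tpsi$ is almost linear wherever the slope of $\psi$ is not too small.

\begin{Lemma}\label{lem:linear}
Let $X,m>0$ and $\Delta=\eps/m$, and suppose that $g_1\ge m$ on $(0,X+2\Delta]$. Rescale $\tpsi$ so that $\tpsi(X)=\psi(X)$, and put $\Gamma=\varphi\circ\tpsi$. Then $|\Gamma(u)-u|\le3\Delta$ on $[0,X]$. Moreover, if $0\le u<X-\Delta$ and $|\tpsi(u')-\psi(u)|\le\eps$, then $|u'-u|\le4\Delta$.
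\end{Lemma}
\begin{proof}
We have $\psi(X)\in(0,1)$, so the rescaling is possible, and $\Gamma$ maps $[0,X]$ increasingly onto itself. The bound on $g_1$ shows that
\begin{equation}\label{eq:slope}
0\le a\le X,\quad b\ge0,\quad|\psi(a)-\psi(b)|\le\eps\qquad\Longrightarrow\qquad|a-b|\le\Delta.
\end{equation}
Let $u,v\ge0$ and $u+v\le X$. The numbers $\psi(\Gamma(u+v))$ and $\psi(\Gamma(u)+\Gamma(v))$ are the values of $B$ and $A$ at $(\tpsi(u),\tpsi(v),1,\ldots,1)$. Hence $f(u)=\Gamma(u)-u$ satisfies $|f(u+v)-f(u)-f(v)|\le\Delta$. Let $M=\sup_{[0,X]}|f|$. For $u\le X/2$ we get $|f(u)|\le(M+\Delta)/2$. For $u>X/2$, using $f(X)=0$, we get $|f(u)|\le|f(X-u)|+\Delta\le(M+3\Delta)/2$. Thus $M\le3\Delta$.

In the second assertion, \eqref{eq:slope} gives $|\Gamma(u')-u|\le\Delta$. So $\Gamma(u')<X$, hence $u'<X$, and the first assertion applies to $u'$.
\end{proof}

Next we introduce the scale on which $\psi$ is within $O(\eps)$ of a polynomial. For $t>0$ let
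\begin{gather*}
h(t)=\max\{h\in(0,t/2]:h^{d-1}\rho((t-h,t+h))\le\eps\},\qquad I_t=[t-h(t),t+h(t)],\\
\eta(t)=\min\Big\{1,\frac{\eps}{h(t)^\ell g(t)}\Big\},
\end{gather*}
with $\eta(t)=1$ if $g(t)=0$. The maximum exists by left-continuity. The function $h$ is upper semicontinuous and bounded away from $0$ on compact subsets of $(0,\infty)$, and
\begin{equation}\label{eq:maximal}
h(t)<t/2\qquad\Longrightarrow\qquad\rho(I_t)\ge\eps\,h(t)^{1-d}.
\end{equation}
Notice that $h$ and $\eta$ depend on $\psi$ and $\eps$, but not on $B$.

\begin{Lemma}\label{lem:local}
There is $\kappa=\kappa(d)\in(0,1)$ such that, for all $t,t'>0$ with $\eta(t)\le\kappa$ and $|\tpsi(t')-\psi(t)|\le\eps$, the following assertions hold:
\begin{enumerate}
\item $(t')^\ell\tilde g(t')=t^\ell g(t)\,(1+O(\eta(t)))$, and the error term is at most $1/2$ in absolute value.
\item If $0\le u\le t$, $0\le u'\le t'$ and $|\tpsi(u')-\psi(u)|\le\eps$, then $|u'/t'-u/t|\lesssim\eta(t)h(t)/t$.
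\end{enumerate}
\end{Lemma}
\begin{proof}
Both assertions are invariant under rescaling $\tpsi$. Write $h=h(t)$ and $\eta=\eta(t)$, so that $\eps=\eta h^\ell g(t)$. Consider the polynomial
\[
P(u)=\int_{[t+h,\infty)}(r-u)^{d-1}\rho(\mathrm dr),\qquad P_j=(-1)^jP^{(j)}.
\]
By the definition of $h$ we have $0\le g_j-P_j\lesssim\eps h^{-j}$ on $(t-h,t+h)$. In particular $P_\ell(t)=g(t)(1+O(\eta))$. Since $r-t\ge h$ in the integral, for $|u-t|\le3h/4$ we have
\begin{equation}\label{eq:P}
P_j(u)\asymp P_j(t),\qquad P_j(u)=P_j(t)\big(1+O(|u-t|/h)\big),
\end{equation}
and for the same reason $P_1(t)\gtrsim h^{\ell-1}P_\ell(t)$. For small $\kappa$, the number $m=P_1(t+3h/4)$ therefore satisfies $m\gtrsim\eps/(\eta h)$. So $\Delta=\eps/m\lesssim\eta h$, and we may assume $\Delta\le h/16$. Furthermore, $g_1\ge m$ on $(0,t+3h/4]$, and $g_1\lesssim m+\eps/h\lesssim m$ on $[t-3h/4,t+3h/4]$.

Apply Lemma \ref{lem:linear} with $X=t+h/2$. It gives $|t'-t|\le4\Delta$ and $|u'-u|\le4\Delta$. Hence $|u'/t'-u/t|\le8\Delta/t$, which proves (2). It also gives $|\tpsi-\psi|=|\psi\circ\Gamma-\psi|\lesssim m\Delta=\eps$ on $I'=[t-h/2,t+h/2]$, so $|\tpsi-P|\lesssim\eps$ on $I'$.

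Let $\chi\ge0$ be smooth, supported in the interior of $I'$, equal to $1$ on $I''=[t-h/4,t+h/4]$, and such that $|\chi^{(d)}|\lesssim h^{-d}$. The $d$-th distributional derivative of $\tpsi-P$ is $(-1)^d(d-1)!\,\tilde\rho$, so
\[
(d-1)!\,\tilde\rho(I'')\le\int\chi^{(d)}(u)\,(\tpsi-P)(u)\dd u\lesssim\eps h^{1-d}.
\]
Define $\tilde P$ like $P$, using the restriction of $\tilde\rho$ to $(t+h/4,\infty)$. Then $|\tilde g_j-\tilde P_j|\lesssim\eps h^{-j}$ on $I''$, and in particular $|\tilde P-P|\lesssim\eps$ there. Equivalence of norms on polynomials of degree at most $d-1$ yields $|\tilde P_\ell-P_\ell|\lesssim\eps h^{-\ell}$ on $I''$. Since $t'\in I''$ and $|t'-t|\lesssim\eta h$, eq.~\eqref{eq:P} gives
\[
\tilde g(t')=P_\ell(t')+O(\eta g(t))=g(t)(1+O(\eta)).
\]
As $t'/t=1+O(\eta)$, assertion (1) follows for small $\kappa$.
\end{proof}

\begin{Prop}\label{prop:point}
Suppose that $t<\varphi(0)$ and $t'<\tilde\varphi(0)$. Then, at $(\bx,\by)$,
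\begin{equation}\label{eq:point}
(k_A-k_B)_+\lesssim\eta(t)+k_A\,\eta(s).
\end{equation}
If $\eta(t),\eta(s)\le\kappa$, then more precisely
\begin{equation}\label{eq:twosided}
k_B=k_A\big(1+O(\eta(t)+\eta(s))\big)\big(1+O(\theta)\big)^\ell,\qquad\theta=\eta(s)h(s)/t.
\end{equation}
\end{Prop}
\begin{proof}
If $\eta(t)>\kappa$ or $\eta(s)>\kappa$, then \eqref{eq:point} follows from $k_A-k_B\le k_A\le1$. Otherwise write
\[
k_B=\frac{(s')^\ell\tilde g(s')}{(t')^\ell\tilde g(t')}\Big(\frac{t'}{s'}\Big)^\ell.
\]
By \eqref{eq:levels} we may apply Lemma \ref{lem:local}(1) at $t$ and at $s$, and Lemma \ref{lem:local}(2) at $s$ with $u=t$. This gives \eqref{eq:twosided}, in which both brackets are positive. Bernoulli's inequality yields $(k_A-k_B)_+\lesssim k_A(\eta(t)+\eta(s)+\theta)$. Finally,
\[
k_A\theta=\frac{\eps}{g(t)\,t\,h(s)^{\ell-1}}\le\frac{\eps}{g(t)\min\{h(t),h(s)\}^\ell}\le\eta(t)+k_A\eta(s).\qedhere
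\]
\end{proof}

The last lemma of this section shows that only values of $t$ within a factor $1/\eps$ of $z$ matter.

\begin{Lemma}\label{lem:range}
Fix $\by$ with $z>0$ and let $Q=\{t\ge\eps z:\psi(t)-\psi(t+z)>\eps\}$. Then
\[
\int_{\{t\notin Q\}}(k_A-k_B)_+\dd\nu\lesssim\eps^\beta.
\]
For $t\in Q$ we have $zg_1(t)>\eps$, and $t$ and $s$ lie in $R=[\eps z,2z/\eps]$.
\end{Lemma}
\begin{proof}
For $t\in Q$, convexity gives $\eps<zg_1(t)\le z/t$, which proves the last sentence. Next,
\[
\int_{\{t<\eps z\}}k_A\dd\mu_A^\ell\le\int_0^{\eps z}t^{\ell-1}g(z)\dd t\lesssim\eps^\ell\le\eps^\beta.
\]
If $\psi(t)-\psi(t+z)\le\eps$, then \eqref{eq:levels} implies $t'\ge\tau$, where $\tau\ge0$ is the smallest number with $\tpsi(\tau)-\tpsi(\tau+z')\le3\eps$. On this set we use $(k_A-k_B)_+\le1-k_B$ and $\nu\le\mu_B^\ell$. Insert \eqref{eq:gj}, and note that for fixed $r$ only $u\le r$ contributes. This gives
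\begin{align*}
\int_{\{t'\ge\tau\}}(1-k_B)\dd\mu_B^\ell&\le\int_\tau^\infty u^{\ell-1}\big(\tilde g(u)-\tilde g(u+z')\big)\dd u\\
&\lesssim\int\Big[\Big(1-\frac\tau r\Big)_+^{d-\ell}-\Big(1-\frac{\tau+z'}r\Big)_+^{d-\ell}\Big]r^{d-1}\tilde\rho(\mathrm dr).
\end{align*}
By $a^\beta-b^\beta\le(a-b)^\beta$ for $a\ge b\ge0$ and Jensen's inequality, the last integral is at most $(\tpsi(\tau)-\tpsi(\tau+z'))^\beta\le(3\eps)^\beta$.
\end{proof}

\section{Rates of convergence in $\Car$}\label{sec:rates}

We can now state the main result. Recall that $L=\log(1/\eps)$ and $q=d/(d-1)$.

\begin{theorem}\label{th:main}
Let $d\ge2$, $1\le\ell\le d-1$ and $1\le p<\infty$, and define
\[
\omega_{\ell,p}(\eps)=\begin{cases}
(\eps L)^{(d-\ell)/d}&\text{if }p\le q,\\
(\eps L)^{1/(p(d-1))}&\text{if }p>q\text{ and }\ell=d-1,\\
(\eps\log L)^{1/p}&\text{if }p>q\text{ and }\ell=1<d-1,\\
\eps^{(d-\ell)/(p(d-1))}&\text{if }p>q\text{ and }1<\ell<d-1.
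\end{cases}
\]
There are $\eps_0=\eps_0(d)>0$ and constants $c_1,c_2>0$, depending only on $d$ and $p$, such that for all $0<\eps\le\eps_0$
\[
c_1\,\omega_{\ell,p}(\eps)\le\sup D_{\ell,p}(A,B)\le\sup\overline D_{\ell,p}(A,B)\le c_2\,\omega_{\ell,p}(\eps),
\]
where the suprema run over all $A,B\in\Car$ with $d_\infty(A,B)\le\eps$.
\end{theorem}

The lower bounds are proved in Section \ref{sec:sharp}. For the upper bounds we call the intervals
\[
J_\gamma=\{t>0:\gamma\le g(t)<2\gamma\},\qquad\gamma\in2^{\mathbb Z},
\]
\emph{levels}, and the intervals $[2^n,2^{n+1}]$, $n\in\mathbb Z$, \emph{windows}. We also put $S_\delta=\{t>0:\eta(t)>\delta\}$.

\begin{proof}[Proof of the upper bounds]
Fix $\by$. We may assume that $\by\in(0,1]^{d-\ell}$ and $z>0$, since otherwise $k_A=k_B$ holds $\nu$-almost everywhere. Since $\nu$ is symmetric in $A$ and $B$, it suffices to estimate $\int(k_A-k_B)_+^p\dd\nu$. Let $Q$ and $R$ be as in Lemma \ref{lem:range}.

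(i) \emph{The cases $p\le q$ and $\ell=d-1$.} We have $t^{\ell-1}g(t)k_A^q\le s^{\ell-1}g(s)$. Hence Lemma \ref{lem:range}, eq.~\eqref{eq:point} and Lemma \ref{lem:critical} give
\begin{equation}\label{eq:critical}
\int(k_A-k_B)_+^q\dd\nu\lesssim\eps^\beta+\int_Rv^{\ell-1}g(v)\eta(v)^q\dd v\lesssim(\eps L)^\beta.
\end{equation}
For $p\le q$ the claim follows from H\"older's inequality, as $\beta/q=(d-\ell)/d$. For $p>q$ and $\ell=d-1$ it follows from $|k_A-k_B|\le1$.

(ii) \emph{A reduction for $p>q$ and $\ell\le d-2$.} For $\eps\le\delta<1$ let $G_\delta$ be the set of all $\bx$ with $t\in Q$, $t'<\tilde\varphi(0)$ and $k_A-k_B>\delta$. We will show that
\begin{equation}\label{eq:tail}
\nu(G_\delta)\lesssim\eps^\beta\delta^{-q}\log^2(2/\delta)\cdot\begin{cases}\log L&\text{if }\ell=1,\\1&\text{if }\ell\ge2.\end{cases}
\end{equation}
Integrating against $p\delta^{p-1}\dd\delta$ over $[\eps,1)$ and adding the terms $\eps^p$ and $O(\eps^\beta)$, the latter from Lemma \ref{lem:range}, then completes the proof.

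By \eqref{eq:point} there is $c=c(d)\in(0,1)$ such that to each $\bx\in G_\delta$ we can assign a point $v\in\{t,s\}$ with
\begin{equation}\label{eq:witness}
\eps h(v)^{-\ell}\ge g(v)\eta(v)>c\delta g(t).
\end{equation}
Then $v\in S_{c\delta}$. Also, $k_A>\delta$ gives $\delta g(t)<g(v)\le g(t)$. Suppose that the points $v$ assigned to a Borel set $G\subseteq G_\delta$ lie in a union $V$ of $n$ levels (if $\ell=1$) or of $n$ windows (if $\ell\ge2$). Since $t^{\ell-1}g(t)\le v^{\ell-1}g(v)\eta(v)/(c\delta)$ and $v\in\{t,t+z\}$, Lemma \ref{lem:weak} gives
\begin{equation}\label{eq:count}
\nu(G)\lesssim\delta^{-1}\int_{V\cap S_{c\delta}}v^{\ell-1}g(v)\eta(v)\dd v\lesssim n\,\eps^\beta\delta^{-q}.
\end{equation}
It remains to bound $n$.

(iii) \emph{The case $\ell=1$, $d\ge3$.} Let $T$ be the set of values of $t$ on $G_\delta$ and put $U(t)=zg(t)/\eps$. On $T$ we have $1<U(t)\le zg(s)/(\delta\eps)\le\eps^{-2}$. Suppose that $a,b\in T$ satisfy $U(b)\ge2/(c\delta)$ and $U(a)>U(b)/\delta$. Then $g(a+z)>\delta g(a)>g(b)$, so $a+z<b$. For the point $v\ge b$ assigned to $b$, eq.~\eqref{eq:witness} gives
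\[
h(v)<\frac{z}{c\delta U(b)}\le\frac z2<\frac v2.
\]
Hence $I_v\subseteq[a+z/2,\infty)$, and \eqref{eq:basic} and \eqref{eq:maximal} yield $g(a)\gtrsim z^{d-2}\eps h(v)^{1-d}$. As $d\ge3$,
\[
U(a)\gtrsim(z/h(v))^{d-1}\ge(z/h(v))^2\gtrsim\delta^2U(b)^2.
\]
So there is $C=C(d)\ge2$ such that $M=(C/\delta)^4$ has the following property: if $a,b\in T$ and $U(b)\ge M$, then $U(a)\le U(b)/\delta$ or $U(a)\ge U(b)^{3/2}$.

Consequently, for each $j\ge0$, the part of the set $\log U(T)$ in
\[
\big[(3/2)^j\log M,\ (3/2)^{j+1}\log M\big)
\]
has diameter at most $\log(1/\delta)$. Since $\log U\le2L$ on $T$, only $O(\log L)$ of these parts are non-empty. The remaining part lies in $[0,\log M)$. Thus $T$ meets $O(\log(2/\delta)\log L)$ levels. Since $\delta g(t)<g(v)\le g(t)$, the points $v$ lie in $O(\log^2(2/\delta)\log L)$ levels, and \eqref{eq:count} proves \eqref{eq:tail}.

(iv) \emph{The case $2\le\ell\le d-2$.} Put $\alpha=(1-\beta)/2>0$ and $\alpha'=\alpha/(4\ell)$. If $\delta\le\eps^{\alpha'}$, then $L\lesssim\log(1/\delta)$, and \eqref{eq:tail} follows from \eqref{eq:critical} by Markov's inequality. So let $\delta>\eps^{\alpha'}$. The part of $G_\delta$ on which $t^\ell g(t)\le\eps^{1-\alpha}$ has measure at most $\eps^{1-\alpha}\int_R\mathrm dt/t\lesssim\eps^\beta$.

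On the remaining part $G$, eq.~\eqref{eq:witness} gives $(v/h(v))^\ell\ge c\delta\eps^{-\alpha}\ge c\eps^{-\alpha/2}$. Hence $v/h(v)\gtrsim\eps^{-2\alpha'}$, and in particular $h(v)<v/2$. By \eqref{eq:basic}, \eqref{eq:maximal}, \eqref{eq:witness} and $d-1-\ell\ge1$,
\[
g(v/4)\gtrsim\Big(\frac v{h(v)}\Big)^{d-1-\ell}\eps h(v)^{-\ell}\gtrsim\eps^{-2\alpha'}\delta\,g(v)\ge\eps^{-\alpha'}g(v).
\]
On the other hand, all these points $v$ satisfy
\[
\eps^2(2z/\eps)^{-\ell}\le\delta g(t)\le g(v)\lesssim(\eps z)^{-\ell},
\]
so the values $g(v)$ differ by a factor of at most $\eps^{-O(1)}$. A sequence of such points in which each term is at least four times its predecessor therefore has length $O(1)$. Thus the points $v$ lie in $O(1)$ windows, and \eqref{eq:count} proves \eqref{eq:tail}.
\end{proof}

\begin{Rem}
For $\ell\ge2$ the theorem is a statement about the weight $\nu$, and we do not claim it for $\mu_A^\ell$ in place of $\nu$. If $B$ tends to a fixed $A\in\Car$, then the marginal densities converge almost everywhere \cite[Theorem 4.1]{KDT}, so $\nu$ tends to $\mu_A^\ell$ in total variation by Scheff\'e's lemma. A rate at $\mu_A^\ell$-almost every point is given in Corollary \ref{cor:pointwise}.
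\end{Rem}

\section{Optimality of the rates}\label{sec:sharp}

If $\|\psi-\tpsi\|_\infty\le\eps$, then $d_\infty(A,B)\le(d+1)\eps$ (cf.\ \cite[Proposition 2.3]{HHMS}). Indeed, for $u_i=\psi(a_i)$ both $A(\mathbf u)$ and $B(\mathbf u)$ are close to $\tpsi(\sum_ia_i)=B(\tpsi(a_1),\ldots,\tpsi(a_d))$, the first within $\eps$ and the second within $d\eps$ by Lipschitz continuity. Moreover, multiplying $\eps$ by a constant does not change the order of $\omega_{\ell,p}(\eps)$. To complete the proof of Theorem \ref{th:main} it therefore suffices to construct, for each small $\eps$, generators with
\[
\|\psi-\tpsi\|_\infty\lesssim\eps\qquad\text{and}\qquad D_{\ell,p}(A,B)\gtrsim\omega_{\ell,p}(\eps).
\]
In all examples we only use points $\by$ with $y_j=\psi(z_j)$ and $z_j\in[\frac1{4d},\frac1{2d}]$, so that $\frac1{4d}\le z\le\frac12$. We will have $g_1\asymp1$ on $[\frac1{8d},\frac12]$. Hence $\mathrm d\by\asymp\mathrm dz_1\cdots\mathrm dz_{d-\ell}$, and these points form a set of measure $\asymp1$.

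\begin{exa}[The case $p\le q$]
Choose $N$ large with $\eps=(2N)^{-d}/\log N$, so that $N^{-d}\asymp\eps L$. Put $\alpha=1/\log N$, $\zeta=\alpha+\mathrm iN$ and
\[
\psi(t)=\tfrac12(1-t)_+^{d-1}+\tfrac12(1+t)^{-\alpha},\qquad\tpsi(t)=\psi(t)+\tfrac\eps2\operatorname{Im}(1+t)^{-\zeta}.
\]
Write $(\zeta)_j=\zeta(\zeta+1)\cdots(\zeta+j-1)$. For $1\le j\le d$ we have $\eps|(\zeta)_j|\le(2N)^{j-d}(\alpha)_j$. Hence the derivatives of $(1+t)^{-\alpha}+\eps\operatorname{Im}(1+t)^{-\zeta}$ alternate in sign up to order $d$, and $\tpsi$ is a generator. Also $\tilde g_j=g_j(1+O(1/N))$ for $1\le j\le d-1$. For $t>1$ we have $g(t)=\frac12(\alpha)_\ell(1+t)^{-\alpha-\ell}$ and
\[
\tilde g(t)=g(t)\big(1+\xi\sigma(t)\big),\qquad\sigma(t)=\sin\big(\arg(\zeta)_\ell-N\log(1+t)\big),
\]
where $\xi=\eps|(\zeta)_\ell|/(\alpha)_\ell\asymp N^{\ell-d}$.

Let $G$ be the set of all $\bx$ with $t_1,\ldots,t_\ell\ge2$ and $t\le\sqrt N$. Since $(1+t)^{-\alpha}\asymp1$ for $t\le N$,
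\[
\mu_A^\ell(G)\gtrsim\int_{4\ell}^{\sqrt N}(t-2\ell)^{\ell-1}\alpha\,t^{-\ell}\dd t\gtrsim1.
\]
On $G$ we have $\tilde g_1\gtrsim\alpha/t_i$ on $[t_i/2,2t_i]$, so $t_i'=t_i(1+O(\eps/\alpha))=t_i(1+O(N^{-d}))$. Similarly $z'=z+O(\eps)$. Thus $t'/t$ and $s'/s$ are $1+O(N^{-d})$, and the two marginal densities have ratio $1+O(1/N)$ on $G$. Passing from $t$ to $t'$ changes $\sigma$ by $O(N^{1-d})$. So $\tilde g(t')=g(t)(1+\xi\sigma(t)+O(\xi/N))$, and the same holds at $s$. We obtain
\[
k_B-k_A=k_A\,\xi\,\big(\sigma(s)-\sigma(t)+O(1/N)\big),\qquad k_A\asymp1.
\]
Now vary $z_1$ and keep all other variables fixed. The phase $N\log(1+s)$ has derivative $\gtrsim\sqrt N$, and this derivative varies by a factor of at most $2$. Since $\int_0^{2\pi}|\sin u-c|\dd u\ge4$ for every real $c$, we get $\int|\sigma(s)-\sigma(t)|\dd z_1\gtrsim1$. Consequently
\[
D_{\ell,p}(A,B)\ge D_{\ell,1}(A,B)\gtrsim\xi\asymp(\eps L)^{(d-\ell)/d}.
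\]
\end{exa}

For $p>q$ we use localized perturbations, obtained by splitting a B-spline into two parts. Let
\[
\Sigma(u)=\sum_{\substack{0\le k\le d\\d-k\text{ even}}}\binom dk(k-u)_+^{d-1},\qquad\tilde\Sigma(u)=\sum_{\substack{0\le k\le d\\d-k\text{ odd}}}\binom dk(k-u)_+^{d-1}.
\]
Differences of order $d$ annihilate polynomials of degree $d-1$, so $\Sigma=\tilde\Sigma$ outside $(0,d)$. On $(d-1,d)$ we have $\Sigma(u)-\tilde\Sigma(u)=(d-u)^{d-1}$. Suppose that $W_i=[r_i,r_i+dw_i]$, $i=1,\ldots,n$, are disjoint subintervals of $[2,\infty)$ with $0<dw_i\le\frac1{4d}$, and that
\[
m_0:=\eps\sum_i\Sigma(-r_i/w_i)\asymp\eps\sum_i(r_i/w_i)^{d-1}
\]
is at most $1/2$. Put
\begin{equation}\label{eq:bumps}
\psi(t)=(1-m_0)(1-t)_+^{d-1}+\eps\sum_{i=1}^n\Sigma\Big(\frac{t-r_i}{w_i}\Big),
\end{equation}
and define $\tpsi$ in the same way with $\tilde\Sigma$. Both functions are generators. They agree outside $W=\bigcup_iW_i$ and differ by $O(\eps)$ on $W$. In particular $z'=z$.

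\begin{exa}[The case $p>q$ with $\ell\ge2$ or $d=2$]
Take $n=\lfloor L/(4d)\rfloor$ if $\ell=d-1$, and $n=1$ otherwise. In \eqref{eq:bumps} let
\[
w_i=4^{-i}/(4d^2),\qquad r_i=Tw_i,\qquad T=c\,(n\eps)^{-1/(d-1)},
\]
with $c=c(d)$ so small that $m_0\le1/2$. As $\eps\to0$ we have $r_n\to\infty$, so the choice is admissible.

Fix $\by$ and $i$. Let $G_i$ be the set of all $\bx$ such that none of $t_1,\ldots,t_\ell$ lies in $W$ and
\[
r_i+(d-1)w_i<s<r_i+(d-\tfrac12)w_i.
\]
On $G_i$ we have $t\in[r_i-\frac12,r_i)$, hence $t\notin W$. Therefore $t'=t$, $s'=s$ and $\tilde g(t)=g(t)$, and the two marginal densities coincide. Moreover $g(s)-\tilde g(s)\asymp\eps w_i^{-\ell}$, which also gives $g(t)\gtrsim\eps w_i^{-\ell}$. Conversely $g(t)\lesssim\eps w_i^{-\ell}$. For $\ell=d-1$ this follows from $g(t)\lesssim\eps\sum_{k\le i}w_k^{1-d}$, and for $n=1$ it follows from $w_1\asymp1$ and $r_1-t\le\frac12$. Thus $k_A-k_B\gtrsim1$ on $G_i$.

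Under $\mu_A^\ell$ and given $t$, the vector $(t_1,\ldots,t_\ell)$ is uniform on a simplex. Since $\lambda(W\cap[0,t])\lesssim w_i$, the conditional probability that some coordinate lies in $W$ is $O(1/T)$; for $\ell=1$ it is zero. Hence
\[
\nu(G_i)\asymp r_i^{\ell-1}\cdot\eps w_i^{-\ell}\cdot w_i=\eps T^{\ell-1}.
\]
The sets $G_i$ are disjoint, so $D_{\ell,p}(A,B)^p\gtrsim n\eps T^{\ell-1}\asymp(n\eps)^\beta$. This is the required bound in the second and the fourth case of Theorem \ref{th:main}.
\end{exa}

\begin{exa}[The case $p>q$ with $\ell=1$ and $d\ge3$]
In \eqref{eq:bumps} let
\[
r_i=2i,\qquad w_n=1/(4d^2),\qquad w_i=w_{i+1}^{d-1}\quad(i<n),
\]
where $n$ is the largest integer for which $w_1\ge\eps^{1/(2d)}$. Then $n\asymp\log L$ and $m_0\lesssim n^d\eps^{1/2}$, so the choice is admissible.

Fix $\by$ and $i<n$. On $[r_i,r_i+1]$, the $i$-th summand in \eqref{eq:bumps} contributes $O(\eps/w_i)$ to $g$ and to $\tilde g$. The earlier summands contribute nothing. As $w_{k+1}\ge2w_k$, the later ones contribute
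\[
\asymp\eps\sum_{k>i}w_k^{1-d}(k-i)^{d-2}\asymp\eps w_{i+1}^{1-d}=\eps/w_i.
\]
Thus $g\asymp\tilde g\asymp\eps/w_i$ on $[r_i,r_i+1]$.

Let $t=r_i+(d-\frac12)w_i$, $x=\psi(t)$ and $\bar x=\psi(r_i)=\tpsi(r_i)$, so that $\bar x-x\asymp\eps$. Since $\psi(t)-\tpsi(t)=2^{1-d}\eps$, the point $t'=\tilde\varphi(x)$ lies in $(r_i,t)$ and satisfies $t-t'\gtrsim w_i$. The points $r_i+z$, $t'+z$ and $t+z$ lie in $[r_i+dw_i,r_i+1]$, where $\psi=\tpsi$. Hence $A(\bar x,\by)=B(\bar x,\by)$ and
\[
\int_x^{\bar x}(k_A-k_B)(u,\by)\dd u=B(x,\by)-A(x,\by)=\psi(t'+z)-\psi(t+z)\gtrsim\eps.
\]
H\"older's inequality gives $\int_x^{\bar x}|k_A-k_B|^p\dd u\gtrsim\eps$. The $n-1$ intervals $[x,\bar x]$ are disjoint, so $D_{1,p}(A,B)^p\gtrsim\eps\log L$. This completes the proof of Theorem \ref{th:main}.
\end{exa}

\section{Non-Archimedean limits and pointwise rates}\label{sec:cons}

The $d_\infty$-closure $\overline{\Car}$ of $\Car$ is strictly larger than $\Car$; for instance, it contains the minimum copula. Because the constants in Theorem \ref{th:main} do not depend on the copulas, the bounds for $\ell=1$ extend to this closure.

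\begin{Cor}\label{cor:closure}
Suppose that $A,B\in\overline{\Car}$ satisfy $d_\infty(A,B)\le\eps\le\eps_0$. Then $\overline D_{1,p}(A,B)\lesssim\omega_{1,p}(\eps)$ for every $1\le p<\infty$. In particular,
\[
D_1(A,B)\le D_\infty(A,B)\lesssim(\eps L)^{1-1/d},\qquad D_2(A,B)\lesssim\begin{cases}(\eps L)^{1/2}&\text{if }d=2,\\(\eps\log L)^{1/2}&\text{if }d\ge3,\end{cases}
\]
and none of these orders can be improved. The set $\overline{\Car}$ is compact in $D_1$, $D_2$ and $D_\infty$. A sequence in $\Car$ converges uniformly to a copula, Archimedean or not, if and only if it converges to that copula in one, and then all, of these metrics.
\end{Cor}
\begin{proof}
Choose $A_n,B_n\in\Car$ converging uniformly to $A,B$, and fix $\by$. The functions $k_{A_n}(\cdot,\by)$ are uniformly bounded and $\int_0^xk_{A_n}(u,\by)\dd u=A_n(x,\by)\to A(x,\by)$ for every $x$. So they converge weakly in $L^p(\II)$ to $k_A(\cdot,\by)$, and likewise for $B$. The bound now follows from Theorem \ref{th:main} and weak lower semicontinuity of the norm. Optimality is part of Theorem \ref{th:main}. The remaining assertions follow because $\overline{\Car}$ is $d_\infty$-compact and convergence in any of the three metrics implies uniform convergence \cite{FT}.
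\end{proof}

For a fixed Archimedean limit we also obtain a pointwise rate. Since sets of full measure are dense, it implies the $\ell$-weak conditional convergence of \cite[Corollary 4.4]{K}.

\begin{Cor}\label{cor:pointwise}
Let $A\in\Car$ and $1\le\ell\le d-1$. For $\mu_A^\ell$-almost every $\bx$ and $\lambda$-almost every $\by$ there is $M=M(A,\bx,\by)<\infty$ such that, for the versions of the kernels fixed in Section \ref{sec:prelim},
\[
|k_A(\bx,\by)-k_B(\bx,\by)|\le M\,d_\infty(A,B)^{1-\ell/d}\qquad\text{for all }B\in\Car.
\]
\end{Cor}
\begin{proof}
In this proof constants may depend on $A,\bx,\by$, and it suffices to consider small $\eps=d_\infty(A,B)>0$. By Lebesgue's differentiation theorem, almost every $v>0$ satisfies $\rho((v-h,v+h))=O(h)$ as $h\to0$. At such a point $h(v)\gtrsim\eps^{1/d}$, and so $\eta(v)=O(\eps^{1-\ell/d})$ if $g(v)>0$. The distributions of $t$ under $\mu_A^\ell$ and of $z$ under $\lambda$ are absolutely continuous. We may therefore assume that $t$ and $s$ are such points, that $t<r:=\varphi(0)$ and that $s\ne r$. For small $\eps$, eq.~\eqref{eq:levels} gives $t'<\tilde\varphi(0)$. If $s<r$, the assertion follows from \eqref{eq:twosided}.

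If $s>r$, then $k_A=0$. Choose $X<r$ larger than $r/2$, $t$ and all $\varphi(y_j)$, and apply Lemma \ref{lem:linear} with $m=g_1((X+r)/2)$. After the rescaling, $t'=t+O(\eps)$ and $\tilde\varphi(y_j)=\varphi(y_j)+O(\eps)$, so $s'=s+O(\eps)$. Furthermore,
\[
\tpsi(r)=B\big(\tpsi(r/2),\tpsi(r/2),1,\ldots,1\big)\le\psi(2\Gamma(r/2))+\eps=O(\eps).
\]
By \eqref{eq:basic}, $\tilde g(s')\lesssim\tpsi(r)(s'-r)^{-\ell}=O(\eps)$. By Lemma \ref{lem:local}(1), $\tilde g(t')$ is bounded away from $0$. Hence $k_B=O(\eps)$.
\end{proof}

\appendix
\section{Auxiliary results for $d$-monotone functions}

Both lemmas concern a single generator $\psi$, with $h$, $I_t$ and $\eta$ as in Section \ref{sec:kernels}, and $J_\gamma$ and $S_\delta$ as in Section \ref{sec:rates}.

\begin{Lemma}\label{lem:critical}
If $R=[a,b]\subset(0,\infty)$ and $b/a\le\eps^{-3}$, then $\int_Rt^{\ell-1}g(t)\eta(t)^q\dd t\lesssim(\eps L)^\beta$.
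\end{Lemma}
\begin{proof}
Let $R_0=\{t\in R:t^\ell g(t)>\eps\}$. The set $R\setminus R_0$ contributes at most $3\eps L\lesssim(\eps L)^\beta$. Where $g>0$ put $\bar h=\max\{h,(\eps/g)^{1/\ell}\}$. Then $\eta=\eps/(\bar h^\ell g)$ and
\[
t^{\ell-1}g\,\eta^q=\big(\eps\,t^{d-1}\bar h^{-d}\big)^{1-\beta}\big(\eps\,\eta^{1/(d-\ell)}\bar h^{-1}\big)^\beta.
\]
By H\"older's inequality it suffices to prove
\begin{equation}\label{eq:two}
\int_R\eps\,t^{d-1}h^{-d}\dd t\lesssim1\qquad\text{and}\qquad\int_{R_0}\eta^{1/(d-\ell)}\bar h^{-1}\dd t\lesssim L.
\end{equation}

We use a selection of Vitali type. Given a non-empty Borel set $E\subseteq R$, choose successively a point $v_k$ in the remaining part of $E$ at which $h$ is at most twice its infimum over that part. Then remove the set $E_k$ of all remaining $t$ with $I_t\cap I_{v_k}\ne\varnothing$. The intervals $I_{v_k}$ are disjoint. Their lengths are bounded below, so the process stops, and the sets $E_k$ partition $E$. By construction,
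\begin{equation}\label{eq:vitali}
t\le3v_k\quad\text{and}\quad h(t)\ge\tfrac13\max\{h(v_k),|t-v_k|\}\qquad\text{for }t\in E_k.
\end{equation}
Let $\rho^*(\mathrm dr)=\rho(\mathrm dr)+\eps r^{-d}\dd r$. By \eqref{eq:maximal} if $h(t)<t/2$, and by direct computation if $h(t)=t/2$,
\begin{equation}\label{eq:rhostar}
\eps\lesssim h(t)^{d-1}\rho^*(I_t)\qquad\text{for all }t>0.
\end{equation}
Taking $E=R$, eqs.~\eqref{eq:vitali} and \eqref{eq:rhostar} give
\[
\int_R\eps\,t^{d-1}h^{-d}\dd t\lesssim\sum_k\eps\,v_k^{d-1}h(v_k)^{1-d}\lesssim\int_{[a/2,3b/2]}r^{d-1}\rho^*(\mathrm dr)\lesssim1+\eps L\lesssim1.
\]
This is the first estimate in \eqref{eq:two}.

For $1\le j\le d-1$ define $g_j^*$ by the integral in \eqref{eq:gj} with $\rho^*$ in place of $\rho$. Then $g_j^*(t)=g_j(t)+b_j\eps t^{-j}$ with a constant $b_j=b_j(d)>0$. The function $\Phi=\sum_{j=\ell}^{d-1}\log g_j^*$ is non-increasing and left-continuous. Let $\pi$ be the measure with $\pi([u,v])=\Phi(u)-\Phi(v+)$. Since $\eps t^{-j}\lesssim g_j^*(t)\lesssim t^{-j}$, we have $\pi(R)\lesssim L$. We claim that
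\begin{equation}\label{eq:pi}
\eta(t)^{1/(d-\ell)}\lesssim\pi(I_t).
\end{equation}
Write $h=h(t)$. We may assume that $\sigma=\pi(I_t)\le1$. For $\ell\le j\le d-1$ we then have
\[
g_j^*(t-h)-g_j^*((t+h)+)\le(e^\sigma-1)\,g_j^*(t)\le2\sigma g_j^*(t).
\]
The left-hand side is at least $h\,g_{j+1}^*(t)$ if $j\le d-2$, and it equals $(d-1)!\,\rho^*(I_t)$ if $j=d-1$. Chaining these $d-\ell$ inequalities and using \eqref{eq:rhostar} gives
\[
\eps h^{-\ell}\lesssim h^{d-1-\ell}\rho^*(I_t)\lesssim\sigma^{d-\ell}g_\ell^*(t)\lesssim\sigma^{d-\ell}\big(g(t)+\eps h^{-\ell}\big),
\]
which implies \eqref{eq:pi}.

Now apply the selection to a non-empty interval $E=R\cap J_\gamma$. On $E$ we have
\[
\eta^{1/(d-\ell)}\bar h^{-1}\asymp(\eps/\gamma)^{1/(d-\ell)}\bar h^{-d/(d-\ell)},
\]
and \eqref{eq:vitali} gives $\bar h(t)\gtrsim\max\{\bar h(v_k),|t-v_k|\}$ on $E_k$. As $d/(d-\ell)>1$, the integral of this function over $E_k$ is $\lesssim\eta(v_k)^{1/(d-\ell)}$. All but at most two of the disjoint intervals $I_{v_k}$ are contained in $E$. By \eqref{eq:pi} and $\eta\le1$, the integral over $E$ is thus $\lesssim1+\pi(E)$. Finally, $\eps b^{-\ell}<g\lesssim a^{-\ell}$ on $R_0$, so $R_0$ meets only $O(L)$ levels. Summing over them proves the second estimate in \eqref{eq:two}.
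\end{proof}

\begin{Lemma}\label{lem:weak}
Let $V$ be a level if $\ell=1$, and a window if $\ell\ge2$. Then, for $0<\delta<1$,
\[
\int_{V\cap S_\delta}t^{\ell-1}g(t)\dd t\lesssim\eps^\beta\delta^{-q}\qquad\text{and}\qquad\int_{V\cap S_\delta}t^{\ell-1}g(t)\eta(t)\dd t\lesssim\eps^\beta\delta^{1-q}.
\]
\end{Lemma}
\begin{proof}
Since $q>1$, the second estimate follows from the first by integrating over the superlevel sets of $\eta$. Fix a non-empty level $J_\gamma$ and put $H=(\eps/(\delta\gamma))^{1/\ell}$. Every $t\in J_\gamma\cap S_\delta$ satisfies $h(t)<H$. If in addition $t\ge2H$, then $H^{d-1}\rho((t-H,t+H))>\eps$. Markov's inequality and Fubini's theorem give, for $v\ge2H$,
\begin{equation}\label{eq:markov}
\lambda\big(J_\gamma\cap S_\delta\cap[v,\infty)\big)\le2H^d\eps^{-1}\rho([v-H,\infty)).
\end{equation}
Let $u=\inf J_\gamma$ and $w=H\delta^{-1/(d-\ell)}\ge H$. Since $g(u+w)<2\gamma$, eq.~\eqref{eq:basic} gives $\rho([u+2w,\infty))\lesssim\gamma w^{\ell+1-d}$. Taking $v=u+3w$ in \eqref{eq:markov}, we obtain
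\begin{equation}\label{eq:levelbound}
\lambda(J_\gamma\cap S_\delta)\lesssim w+H^d\eps^{-1}\gamma w^{\ell+1-d}=2w.
\end{equation}
For $\ell=1$ this proves the assertion, because $\gamma w=\eps\delta^{-q}$.

Now let $\ell\ge2$ and $V=[\tau,2\tau]$. We have
\[
\lambda(J_\gamma\cap S_\delta\cap V)\lesssim H^d\eps^{-1}\tau^{1-d}.
\]
Indeed, this is trivial if $\tau<2H$, and otherwise it follows from \eqref{eq:markov} and $\rho([\tau/2,\infty))\lesssim\tau^{1-d}$. Put $T=\tau/H$. Together with \eqref{eq:levelbound}, this shows that $J_\gamma$ contributes at most a constant times
\[
\delta^{-1}\min\big\{\eps\delta^{-1/(d-\ell)}T^{\ell-1},\ T^{\ell-d}\big\}
\]
to the first integral. As $\gamma$ runs through $2^{\mathbb Z}$, the number $T$ runs through a geometric progression with ratio $2^{1/\ell}$. Since $\ell-1>0>\ell-d$, the sum of the contributions is at most a constant times the value at the point where the two terms agree. This value is $\delta^{-1}(\eps\delta^{-1/(d-\ell)})^\beta=\eps^\beta\delta^{-q}$.
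\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} J.~Ansari and S.~Fuchs. On continuity of Chatterjee's rank correlation and related dependence measures. arXiv:2503.11390, 2025.

\bibitem{D} N.~P. Dietrich. Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064, 2026.

\bibitem{DT} N.~Dietrich and W.~Trutschnig. Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087, 2026.

\bibitem{FT} J.~Fern\'andez S\'anchez and W.~Trutschnig. Conditioning-based metrics on the space of multivariate copulas and their interrelation with uniform and levelwise convergence and iterated function systems. \emph{J. Theoret. Probab.}, 28:1311--1336, 2015.

\bibitem{HHMS} K.~Herrmann, M.~Hofert, M.~Mailhot and N.~Sadr. Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079, 2026.

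\bibitem{K} T.~M. Kasper. On convergence and singularity of conditional copulas of multivariate Archimedean copulas, and estimating conditional dependence. arXiv:2211.02503, 2022.

\bibitem{KDT} T.~M. Kasper, N.~Dietrich and W.~Trutschnig. On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform. arXiv:2210.11868, 2022.

\bibitem{KFT} T.~M. Kasper, S.~Fuchs and W.~Trutschnig. On weak conditional convergence of bivariate Archimedean and Extreme Value copulas, and consequences to nonparametric estimation. \emph{Bernoulli}, 27:2217--2240, 2021.

\bibitem{MN} A.~J. McNeil and J.~Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.}, 37:3059--3097, 2009.

\bibitem{S} F.~Skof. Sull'approssimazione delle applicazioni localmente $\delta$-additive. \emph{Atti Accad. Sci. Torino Cl. Sci. Fis. Mat. Natur.}, 117:377--389, 1983.

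\bibitem{T} W.~Trutschnig. On a strong metric on the space of copulas and its induced dependence measure. \emph{J. Math. Anal. Appl.}, 384:690--705, 2011.
\end{thebibliography}
\end{document}
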